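\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sb}{\bar S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\ph}{\varphi}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Harvesting and seeding: a short proof and a correction]{Harvesting and seeding of interacting populations: a short proof of a corrected viscosity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the harvesting-seeding problem of Hening, Tran, Phan and Yin, in which prices are continuous non-increasing functions of the population densities. Their main theorem says that the value function, when finite, is a viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation with gradient constraints. An explicit two-species example shows that this is false as stated. The cause is a jump that harvests one species and seeds another, with both priced at the state before the jump.

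Under the original assumptions, we give a short proof that the equation holds at every positive state except where such jumps are asymptotically optimal and gain from being simultaneous. There are no exceptions if all harvesting prices, or all seeding costs, depend only on the density of the species concerned. There are also none if seeding is priced after any harvest made at the same instant. A deterministic inequality for the jump out of a ball replaces the exit estimate of the original proof. The dynamic programming inequalities that we use are proved as well.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The manager of a fishery or a game reserve can remove individuals and can release them. Both decisions are taken in a fluctuating environment, and both affect other species through competition and predation. What they earn or cost depends on how abundant the populations are. If the rates of intervention are not bounded, choosing the best policy is a problem of singular stochastic control. See \cite{AS98,Alv00,SSZ11} for the harvesting of one species and \cite{LO01,SZ12,ALO16} for several species.

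Hening, Tran, Phan and Yin \cite{HTPY} added seeding to the multi-species model. Their Theorem 2.8 states that a finite value function is a viscosity solution of the HJB equation. The proof follows the scheme of \cite{SSZ11}, which is also used in \cite[Proposition 4.7]{SZ12}. One stops the process when it leaves a ball and carries a random fraction of the exit jump through the estimates. A second It\^o computation then bounds from below the expected time and control effort spent in the ball. The dynamic programming principle is used in \cite{HTPY} without proof.

We give a shorter argument, and we find that the statement needs a correction. This note does three things.
\begin{enumerate}
\item It proves the viscosity property under the assumptions of \cite{HTPY}, outside a set of exceptional points. The proof needs no estimate of exit times or control effort. The exceptional set is empty if all harvesting prices, or all seeding costs, depend only on the density of their own species. It is also empty, for all prices allowed in \cite{HTPY}, if a simultaneous harvest and seeding are priced in that order.
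\item It shows by an example that the exceptional points cannot be ignored. The literal statement of \cite[Theorem 2.8]{HTPY} is false for two species.
\item It proves the required dynamic programming inequalities, by cutting and joining strategies at deterministic times only.
\end{enumerate}

Several ingredients are known. Making a maximum strict by a quartic term is standard for viscosity solutions; see \cite{FS06,BT11}. Cutting the exit jump at a sphere comes from \cite{SSZ11,HTPY}. An instantaneous jump is used to move a strategy to a new initial state in \cite[Proposition 2.1]{ABW07}. Joining strategies by a countable covering is an idea of \cite{BT11}, and conditioning a control on its past is treated in \cite{CTT16,DM21}. It is also known that pricing jumps at the pre-jump state is delicate, because many small jumps may earn more than one large jump \cite{Alv00,DH23}; see also \cite[Remark 3.1]{DM21}. In our example the large jump earns more.

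Section \ref{sec:model} contains the model and the statements, and Section \ref{sec:ex} the counterexample. The main theorem is proved in Appendix \ref{app:visc} and the dynamic programming inequalities in Appendix \ref{app:dp}. We do not discuss the verification theorem or the numerical scheme of \cite{HTPY}. All references to that paper are to its arXiv version.

\section{Model and Results}\label{sec:model}

Let $w$ be the canonical $d$-dimensional Brownian motion on Wiener space, with augmented filtration $(\cF_t)$. Put $S=(0,\infty)^d$ and $\Sb=[0,\infty)^d$. For vectors, the order and the operations $x^+$, $x\wedge y$, $x\vee y$ are taken coordinatewise. Left alone, the densities of the $d$ species follow
\begin{equation}\label{e:free}
d\xi(t)=b(\xi(t))\,dt+\sigma(\xi(t))\,dw(t),
\end{equation}
whose generator is $\cL\phi=b\cdot\nabla\phi+\frac12\operatorname{tr}(\sigma\sigma'\nabla^2\phi)$. If $Y(t)$ and $Z(t)$ are the amounts harvested and seeded up to time $t$, the densities satisfy
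\begin{equation}\label{e:X}
X(t)=x+\int_0^t b(X(s))\,ds+\int_0^t\sigma(X(s))\,dw(s)-Y(t)+Z(t),
\end{equation}
with $X(0-)=x$ and $Y(0-)=Z(0-)=0$. Solutions are always understood to be adapted and $\Sb$-valued.

Species $i$ sells at the price $f_i$ and is seeded at the cost $g_i$. With discount rate $\delta>0$, the income up to time $t$ is
\begin{equation}\label{e:R}
R(t)=\int_{[0,t]}e^{-\delta s}f(X(s-))\cdot dY(s)-\int_{[0,t]}e^{-\delta s}g(X(s-))\cdot dZ(s).
\end{equation}
Our hypotheses are those of \cite[Assumption 2.2]{HTPY}.

\begin{asm}\label{a:1}\
\begin{itemize}
\item[(a)] The coefficients $b$ and $\sigma$ are continuous on $\Sb$, and \eqref{e:free} has a unique global solution $\xi^x$ from each $x\in\Sb$.
\item[(b)] The functions $f_i,g_i:\Sb\to(0,\infty)$ are continuous and non-increasing, and $f_i(x)<g_i(y)$ for all $i$, $x$, $y$.
\end{itemize}
\end{asm}

\para{Strategies.}
The class $\cA_x$ consists of the adapted, right-continuous, nonnegative, nondecreasing pairs $(Y,Z)$ for which \eqref{e:X} has a unique solution. We set
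\[
J(x,Y,Z)=\E R(\infty),\qquad V(x)=\sup_{(Y,Z)\in\cA_x}J(x,Y,Z).
\]
Strategies for which $J$ is undefined or equal to $-\infty$ are left out of $\cA_x$. Thus $R(\infty)$ exists and has an integrable negative part. Doing nothing is admissible, so $V\ge0$.

\para{The price of a jump.}
Cancelling the common part of simultaneous jumps of $Y_i$ and $Z_i$ leaves $X$ unchanged and does not lower the income. We assume throughout that this has been done. Writing $Y^c,Z^c$ for the continuous parts, we then have
\begin{equation}\label{e:R2}
R(t)=\int_0^te^{-\delta s}\big[f(X)\cdot dY^c-g(X)\cdot dZ^c\big]+\sum_{0\le s\le t}e^{-\delta s}c(X(s-),X(s)),
\end{equation}
where
\begin{equation}\label{e:c}
c(x,y)=f(x)\cdot(x-y)^+-g(x)\cdot(y-x)^+.
\end{equation}
This is the rule of \cite{HTPY}, and we call it \emph{simultaneous pricing}. Our proofs also cover \emph{sequential pricing}, in which the harvest takes place first. Then $g(X(s-))$ in \eqref{e:R} is replaced by $g(X(s-)\wedge X(s))$, and \eqref{e:R2} holds with
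\begin{equation}\label{e:cseq}
c(x,y)=f(x)\cdot(x-y)^+-g(x\wedge y)\cdot(y-x)^+.
\end{equation}
Call a jump from $x$ to $y$ \emph{pure} if $y\le x$ or $y\ge x$. The two rules agree on pure jumps, and \eqref{e:cseq} never exceeds \eqref{e:c}. Unless a rule is named, every statement below applies to both.

\begin{prop}\label{p:dp}
Let Assumption \ref{a:1} hold and let $V<\infty$ on $S$. Let $x,y\in\Sb$.
\begin{itemize}
\item[(a)] We have $V(x)\ge c(x,y)+V(y)$. Moreover, $V$ is finite and Lipschitz on $\Sb$.
\item[(b)] For $h>0$ we have $V(x)\ge e^{-\delta h}\E V(\xi^x(h))$.
\item[(c)] For $(Y,Z)\in\cA_x$ and every bounded stopping time $\tau$,
\[
J(x,Y,Z)\le\E\big[R(\tau)+e^{-\delta\tau}V(X(\tau))\big].
\]
\end{itemize}
\end{prop}

\para{The HJB equation.}
The equation of \cite{HTPY} is $\cH V=0$ in $S$, where
\[
\cH\phi=\max_{1\le i\le d}\big\{(\cL-\delta)\phi,\ f_i-\partial_i\phi,\ \partial_i\phi-g_i\big\}.
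\]
We keep the terminology of that paper. The function $V$ is a \emph{subsolution} at $x^0\in S$ if $\cH\phi(x^0)\le0$ for every $\phi\in C^2(S)$ with $\phi(x^0)=V(x^0)$ and $\phi\le V$ near $x^0$. It is a \emph{supersolution} at $x^0$ if $\cH\ph(x^0)\ge0$ for every $\ph\in C^2(S)$ with $\ph(x^0)=V(x^0)$ and $\ph\ge V$ near $x^0$. It is a \emph{viscosity solution} if both properties hold at every point of $S$.

Any jump can be made as two pure jumps, harvesting first or seeding first. The gain from making it at once is the \emph{premium}
\begin{equation}\label{e:pi}
\pi(x,y)=c(x,y)-\max_{m\in\{x\wedge y,\,x\vee y\}}\big[c(x,m)+c(m,y)\big].
\end{equation}
It is zero for pure jumps.

\begin{defn}\label{d:exc}
A point $x^0\in S$ is \emph{exceptional} if there are $x^n\to x^0$ and $y^n\in\Sb$ such that
\[
\inf_n\pi(x^n,y^n)>0\qquad\text{and}\qquad V(x^n)-c(x^n,y^n)-V(y^n)\to0.
\]
\end{defn}

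\begin{thm}\label{t:main}
Let Assumption \ref{a:1} hold and let $V<\infty$ on $S$. Then $V$ is a subsolution of $\cH V=0$ at every point of $S$, and a supersolution at every point of $S$ that is not exceptional.

There are no exceptional points, so that $V$ is a viscosity solution, in each of the following cases:
\begin{itemize}
\item[(i)] every $f_i$ depends on $x_i$ only;
\item[(ii)] every $g_i$ depends on $x_i$ only;
\item[(iii)] pricing is sequential.
\end{itemize}
\end{thm}

Cases (i) and (ii) add no condition on the interactions in $b$ and $\sigma$. They include $d=1$ and constant prices, and hence all the numerical examples of \cite{HTPY}. The next result shows that some restriction is needed.

\begin{thm}\label{t:ex}
Under simultaneous pricing with $d=2$, there are smooth $b,\sigma,f,g$ satisfying Assumption \ref{a:1}, with $\sigma=0$ and $b_i=0$ on $\{x_i=0\}$, that have the following property. The value function is finite, and on a nonempty open subset of $S$ it is a polynomial with $\cH V<0$.
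\end{thm}

\begin{rem}
The proof of \cite[Proposition A.7]{HTPY} uses monotonicity to compare the prices before a jump with the prices at an intermediate point of the jump. These two points need not be ordered unless the jump is pure. That step therefore fails in the example.
\end{rem}

\section{A Two-Species Example}\label{sec:ex}

This section proves Theorem \ref{t:ex}. Write $x=(u,v)$. Choose smooth functions $\ell$ and $p$ on $[0,\infty)$ such that
\begin{gather*}
0\le\ell'\le1,\qquad \ell(s)=s\ \text{ on }[0,1],\qquad \ell=2\ \text{ on }[3,\infty),\\
p'\le0,\qquad p(s)=6-s\ \text{ on }[0,3],\qquad p=1\ \text{ on }[6,\infty).
\end{gather*}
Put $W(v)=\int_0^vp(s)\,ds$. Take $\delta=1$, $\sigma=0$ and
\[
b(u,v)=\Big(0,\frac{W(v)}{p(v)}\Big),\qquad f(u,v)=(3-\ell(v),\,1),\qquad g(u,v)=(6,\,6-\ell(u)).
\]
The drift is nonnegative and Lipschitz, and Assumption \ref{a:1} holds. Harvesting species 1 makes species 2 dearer to seed, while seeding species 2 lowers the price of species 1. A simultaneous jump avoids both effects.

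\subsection{An upper bound}
Define the $C^1$ function $\Phi=H+K$ by
\[
H=3u-\ell(u)\ell(v),\qquad K=W(v)+\tfrac12\big[(\ell(u)-v)^+\big]^2.
\]
Differentiation gives
\begin{equation}\label{e:HK}
\begin{aligned}
&f_1\le H_u\le3, &\qquad &-2\le H_v\le0,\\
&0\le K_u\le2, &&K_v=p(v\vee\ell(u))\le\min\{p(v),g_2\}.
\end{aligned}
\end{equation}
Also $\Phi_v\ge1$, because $K_v\ge3$ for $v\le3$ and $H_v=0$ for $v\ge3$. Since $\ell(u)\ell(v)\le2u$, we have $\Phi\ge u+W(v)\ge0$. Hence
\begin{equation}\label{e:Phi}
f\le\nabla\Phi\le g,\qquad b\cdot\nabla\Phi-\Phi\le W(v)-\Phi\le-u.
\end{equation}

Next we check that
\begin{equation}\label{e:Phijump}
\Phi(x)-\Phi(y)\ge c(x,y)\qquad\text{for all }x=(u,v),\ y=(u',v')\text{ in }\Sb.
\end{equation}
For a pure jump, integrate $f\le\nabla\Phi\le g$ along the segment and use the monotonicity of $f$ and $g$. The same integration works if $u'\ge u$ and $v'\le v$, since $g_1$ and $f_2$ are constant. If $u'\le u$ and $v'\ge v$, then \eqref{e:HK} gives
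\begin{align*}
H(u,v)-H(u',v')&\ge H(u,v)-H(u',v)\ge(3-\ell(v))(u-u'),\\
K(u,v)-K(u',v')&\ge K(u,v)-K(u,v')\ge-(6-\ell(u))(v'-v),
\end{align*}
and the sum of these inequalities is \eqref{e:Phijump}.

Every controlled path has locally finite variation, so the chain rule applies to $e^{-t}\Phi(X(t))$. With \eqref{e:R2}, \eqref{e:Phi} and \eqref{e:Phijump} it yields $R(t)+e^{-t}\Phi(X(t))\le\Phi(x)$. As $\Phi\ge0$, we obtain $V\le\Phi$.

\subsection{An optimal strategy}
Let $0<v<u<1$. At time $0$, jump from $(u,v)$ to $(0,u)$. Wait until the time $T$ at which $X_2$ reaches $6$, and then harvest species 2 at the rate $W(6)$, which keeps it there. While we wait, $W(X_2(t))=e^tW(u)$. The later harvest therefore earns $e^{-T}W(6)=W(u)$, and the total income is
\[
(3-v)u-(6-u)(u-v)+W(u)=3u+6v-2uv+\tfrac12u^2=\Phi(u,v).
\]
So $V$ equals this polynomial on the triangle $0<v<u<1$. There $(\cL-1)V\le-u$ by \eqref{e:Phi}, and
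\begin{align*}
f_1-V_u&=v-u, & V_u-g_1&=u-2v-3,\\
f_2-V_v&=2u-5, & V_v-g_2&=-u.
\end{align*}
All five terms of $\cH V$ are negative, which proves Theorem \ref{t:ex}. \qed

\medskip
The optimal jump has premium $u(u-v)>0$. The points of the triangle are thus exceptional, as Theorem \ref{t:main} requires.

\appendix

\section{Viscosity Properties of the Value Function}\label{app:visc}

In both appendices, Assumption \ref{a:1} holds and $V<\infty$ on $S$. Here we deduce Theorem \ref{t:main} from Proposition \ref{p:dp}. Fix $x^0\in S$, and let $B_r$ be the open ball with center $x^0$ and radius $r$.

\begin{prop}\label{p:sub}
The function $V$ is a subsolution at $x^0$.
\end{prop}

\begin{proof}
Let $\phi\le V$ near $x^0$, with equality at $x^0$. Since $V\ge0$, we may multiply $\phi$ by a cutoff and assume that it has compact support in $S$ and that $\phi\le V$ everywhere. Proposition \ref{p:dp}(a) gives $\phi(x^0)\ge c(x^0,y)+\phi(y)$. Letting $y\to x^0$ from both sides in each coordinate direction, we get $f(x^0)\le\nabla\phi(x^0)\le g(x^0)$. Proposition \ref{p:dp}(b) and Dynkin's formula give
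\[
0\ge e^{-\delta h}\E\phi(\xi^{x^0}(h))-\phi(x^0)=\E\int_0^he^{-\delta s}(\cL-\delta)\phi(\xi^{x^0}(s))\,ds.
\]
Divide by $h$ and let $h\downarrow0$. By bounded convergence, $(\cL-\delta)\phi(x^0)\le0$.
\end{proof}

The next lemma says that, measured against a test function, every way of leaving a small ball loses a fixed amount.

\begin{lem}\label{l:exit}
Let $\ph\in C^2(S)$ and $\bar B_r\subset S$. Suppose that
\begin{equation}\label{e:test}
V(x)+|x-x^0|^4\le\ph(x),\qquad f(x)\le\nabla\ph(z)\le g(x)\qquad(x,z\in\bar B_r).
\end{equation}
Then
\begin{equation}\label{e:in}
c(x,y)+\ph(y)\le\ph(x)\qquad(x,y\in\bar B_r).
\end{equation}
If $x^0$ is not exceptional, there is also a $\rho\in(0,r]$ such that
\begin{equation}\label{e:out}
c(x,y)+V(y)\le\ph(x)-\rho^4\qquad(x\in\bar B_\rho,\ y\in\Sb\setminus B_\rho).
\end{equation}
\end{lem}

\begin{proof}
Inequality \eqref{e:in} follows from the mean value theorem and \eqref{e:test}. We claim that
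\begin{equation}\label{e:outpi}
c(x,y)+V(y)\le\ph(x)-r^4+\pi(x,y)\qquad(x\in\bar B_r,\ y\in\Sb\setminus B_r).
\end{equation}
For a pure jump, take a point $z\in\partial B_r$ on the segment from $x$ to $y$. Monotonicity of the prices gives $c(x,y)\le c(x,z)+c(z,y)$. By Proposition \ref{p:dp}(a), \eqref{e:test} and \eqref{e:in},
\[
c(x,y)+V(y)\le c(x,z)+V(z)\le c(x,z)+\ph(z)-r^4\le\ph(x)-r^4.
\]
For a general jump, let $m$ attain the maximum in \eqref{e:pi}. We must show that
\[
c(x,m)+c(m,y)+V(y)\le\ph(x)-r^4.
\]
If $m\in B_r$, apply the pure case to $(m,y)$ and then \eqref{e:in} to $(x,m)$. If $m\notin B_r$, apply Proposition \ref{p:dp}(a) to $(m,y)$ and then the pure case to $(x,m)$. This proves \eqref{e:outpi}. When $\pi\le0$ we are done, with $\rho=r$.

In general, since $x^0$ is not exceptional, we can choose $\rho\le r/2$ so small that $c(x,y)+V(y)\le V(x)-\rho^4$ whenever $x\in\bar B_\rho$ and $\pi(x,y)\ge r^4/2$. These pairs satisfy \eqref{e:out} because $V(x)\le\ph(x)$. For the other pairs, use \eqref{e:outpi} if $y\notin B_r$, and \eqref{e:test} with \eqref{e:in} if $y\in B_r\setminus B_\rho$.
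\end{proof}

\begin{prop}\label{p:super}
If $x^0$ is not exceptional, then $V$ is a supersolution at $x^0$.
\end{prop}

\begin{proof}
Suppose that $\ph\ge V$ near $x^0$, $\ph(x^0)=V(x^0)$ and $\cH\ph(x^0)<0$. Add $|x-x^0|^4$ to $\ph$, which does not change $\cH\ph(x^0)$. By continuity, there are $r,a>0$ such that $\bar B_r\subset S$, \eqref{e:test} holds, and $(\cL-\delta)\ph\le-a$ on $\bar B_r$. Take $\rho$ from Lemma \ref{l:exit}.

Let $(Y,Z)\in\cA_{x^0}$ and $\tau=1\wedge\inf\{t\ge0:X(t)\notin B_\rho\}$. Then $X(s-)\in\bar B_\rho$ for $0\le s\le\tau$. It\^o's formula on $[0,\tau)$ reads
\begin{align*}
e^{-\delta\tau}\ph(X(\tau-))={}&\ph(x^0)+M+\int_0^\tau e^{-\delta s}(\cL-\delta)\ph(X)\,ds\\
&+\int_0^\tau e^{-\delta s}\nabla\ph(X)\cdot(dZ^c-dY^c)\\
&+\sum_{0\le s<\tau}e^{-\delta s}\big[\ph(X(s))-\ph(X(s-))\big].
\end{align*}
Here $M$ is a Brownian integral with bounded integrand, so $\E M=0$. By \eqref{e:R2}, \eqref{e:test} and \eqref{e:in}, the last two lines add up to at most $-R(\tau-)$, where $R(0-)=0$. Thus
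\[
R(\tau-)+e^{-\delta\tau}\ph(X(\tau-))\le V(x^0)+M-e^{-\delta}a\tau.
\]
At time $\tau$, Lemma \ref{l:exit} and the inequality $V\le\ph$ on $B_\rho$ give
\[
c(X(\tau-),X(\tau))+V(X(\tau))\le\ph(X(\tau-))-\rho^4\mathbf 1_{\{X(\tau)\notin B_\rho\}}.
\]
Multiply this by $e^{-\delta\tau}$ and add it to the previous inequality. By right continuity, either $\tau=1$ or $X(\tau)\notin B_\rho$. Therefore
\[
R(\tau)+e^{-\delta\tau}V(X(\tau))\le V(x^0)+M-e^{-\delta}\min\{a,\rho^4\}.
\]
Proposition \ref{p:dp}(c) now gives $J(x^0,Y,Z)\le V(x^0)-e^{-\delta}\min\{a,\rho^4\}$ for every strategy. This contradicts the definition of $V(x^0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The first assertion is Propositions \ref{p:sub} and \ref{p:super}. For the second, it suffices to show that $\pi\le0$. Under sequential pricing, take $m=x\wedge y$ in \eqref{e:pi}. Under simultaneous pricing,
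\[
\pi(x,y)=\min\Big\{\big[f(x)-f(x\vee y)\big]\cdot(x-y)^+,\ \big[g(x\wedge y)-g(x)\big]\cdot(y-x)^+\Big\}.
\]
The first entry vanishes in case (i), and the second in case (ii).
\end{proof}

\section{Dynamic Programming}\label{app:dp}

We prove Proposition \ref{p:dp} by joining and cutting strategies. The definition of $\cA_x$ asks that \eqref{e:X} have only one solution for each new strategy. For locally Lipschitz $b$ and $\sigma$ this is automatic, by Gronwall's lemma. For merely continuous coefficients it is checked in Section \ref{ss:uniq}.

\subsection{Joining strategies: parts (a) and (b)}\label{ss:join}
The $\sigma$-field $\cF_0$ is trivial. A strategy from $x$ therefore consists of a deterministic jump to some $y\in\Sb$, followed by a strategy $\alpha\in\cA_y$ with no jump at time $0$. Conversely, each such pair $(y,\alpha)$ gives a strategy from every $x$. Hence $V$ is the supremum of the functions
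\[
u=c(\cdot,y)+J(y,\alpha).
\]
They are finite, because $V<\infty$ on $S$, and continuous. In particular $V$ is lower semicontinuous. For each rational $q$, the open sets $\{u>q\}$ cover $\{V>q\}$, and countably many of them suffice. So $V=\sup_ku_k$ for a sequence $u_k=c(\cdot,y^k)+J(y^k,\alpha_k)$ of these functions.

Fix $x,y\in\Sb$, $h>0$ and $n\ge1$. Jump from $x$ to $y$ at time $0$, and do nothing until time $h$. Then take the least $k\le n$ that maximizes $u_k(\xi^y(h))$, jump to $y^k$, and follow $\alpha_k$ with the Brownian motion $w(h+\cdot)-w(h)$. The income has an integrable negative part, since $c(\cdot,y^k)\ge-g(0)\cdot y^k$. By independence of the Brownian increments,
\[
V(x)\ge c(x,y)+e^{-\delta h}\E\max_{k\le n}u_k(\xi^y(h)).
\]
As $u_1$ is bounded below, monotone convergence gives
\[
V(x)\ge c(x,y)+e^{-\delta h}\E V(\xi^y(h)).
\]
The choice $y=x$ gives (b). Letting $h\downarrow0$ gives the inequality in (a), by Fatou's lemma and lower semicontinuity. Since $|c(x,y)|\le|g(0)|\,|x-y|$, that inequality shows that $V$ is finite and Lipschitz on $\Sb$. \qed

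\subsection{Cutting strategies: part (c)}\label{ss:cut}
Fix $t\ge0$. Write Wiener space as $\Omega_1\times\Omega_2$, where the factors record the path up to time $t$ and its later increments. Given $(Y,Z)\in\cA_x$, freeze $\omega_1$ in the processes
\[
\tilde X=X(t+\cdot),\qquad \tilde Y=Y(t+\cdot)-Y(t),\qquad \tilde Z=Z(t+\cdot)-Z(t).
\]
By Fubini's theorem at rational times and right continuity, they are adapted on $\Omega_2$ for almost every $\omega_1$. They also satisfy \eqref{e:X} with initial state $X(t)$. Indeed, the stochastic integral is an almost sure locally uniform limit of left-point Riemann sums along a subsequence, and this convergence passes to almost every section. The income of $(\tilde Y,\tilde Z)$ is $e^{\delta t}(R(\infty)-R(t))$, whose negative part is integrable on almost every section. Thus $(\tilde Y,\tilde Z)\in\cA_{X(t)}$ for almost every $\omega_1$, and
\[
N(t):=\E[R(\infty)\mid\cF_t]\le R(t)+e^{-\delta t}V(X(t))\qquad\text{a.s.}
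\]
The variable $R(\infty)$ is integrable because $V(x)<\infty$. Take a right-continuous version of the martingale $N$. By (a), the right side is right-continuous too, so almost surely the inequality holds for all $t$. Put $t=\tau$ and use $\E N(\tau)=J(x,Y,Z)$. \qed

\subsection{Uniqueness for continuous coefficients}\label{ss:uniq}
We use the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV77} in the following form. Suppose a set-valued map from a complete probability space to a Polish space has a product-measurable graph. Then the set where it is nonempty is measurable, and the map has a measurable selection on that set.

\begin{lem}\label{l:uniq}
Let $Y,Z$ be adapted, right-continuous and nondecreasing, and let $X$ solve \eqref{e:X} on $[0,t]$. Let $\Sigma(\omega_1)$ be the set of solutions on $\Omega_2$ with initial state $X(t)$ and controls $(\tilde Y,\tilde Z)$. If $\Sigma$ is almost surely nonempty, then $X$ extends to a global solution. This extension is unique if and only if $\Sigma$ is almost surely a singleton.
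\end{lem}

\begin{proof}
As shown in Section \ref{ss:cut}, almost every section of an extension lies in $\Sigma$. This gives the ``if'' statement.

Identify a solution $U-\tilde Y+\tilde Z$ with $U$. Here $U$ belongs to the Polish space of continuous adapted processes on $\Omega_2$, with locally uniform convergence in probability. Extend $b$ and $\sigma$ continuously to $\R^d$. The difference of the two sides of \eqref{e:X} is continuous in $U$. It is measurable in $\omega_1$, as a limit of Riemann sums, and hence jointly measurable. Nonnegativity can be tested at rational times, so $\Sigma$ has a measurable graph.

A measurable selection of $\Sigma$ defines a process on $\Omega_1\times\Omega_2$. By Fubini's theorem and the same Riemann sums, this process is adapted and continues $X$ as a solution. If $\Sigma$ has two elements with positive probability, remove the first selection and select again wherever possible. This gives a second extension.
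\end{proof}

The ``only if'' statement is the uniqueness needed in Section \ref{ss:cut}. For Section \ref{ss:join}, first take $Y=Z=0$ in the lemma. Every solution of \eqref{e:free} on $[0,h]$ from $y$ extends globally, and therefore equals $\xi^y$. Any solution for the joined strategy thus equals $\xi^y$ on $[0,h)$ and $y^k$ at time $h$. Each $\alpha_k$ has a unique solution, so the ``if'' statement gives uniqueness after time $h$. This completes the proof of Proposition \ref{p:dp}.

\end{document}
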